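# Hidden in the Noise: Sharp Limits on Inference under $c$-Mean Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2026) bounds average treatment effects by assuming that each unobserved cell mean lies in the range of the observed means at most $c$ bins away. This paper asks how short a confidence interval can be if it must be valid under that assumption alone. For independent normal cell means with known standard errors and cell probabilities, I derive an efficiency bound for one-sided intervals that holds in every design and at every vector of cell means. The bound is the value of a concave program. A linear-plus-quadratic statistic tuned to that vector attains it, up to a factor arbitrarily close to one and, for fixed $c$, a remainder of parametric order. In a balanced design with fixed $c$, $M$ cells, $N$ observations per treatment arm, and means that are constant across bins, the shortest two-sided interval has expected length of order $M^{1/4}/\sqrt N$. The plug-in bounds have expected width of order at least $M^{1/2}/\sqrt N$. With Lipschitz means and a fixed number of strata, the best number of bins gives length $N^{-2/5}$, while intervals containing the plug-in bounds cannot improve on $N^{-1/3}$. I also give an example in which $c$-mean dependence fails for every $c$ and a placebo test rejects $c=0$, yet no valid test of $c=1$ has nontrivial asymptotic power.

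**JEL Classification:** C12, C14, C21

**Keywords:** Efficiency Bound, Honest Inference, Many Cells, Partial Identification, Discretized Covariates

## 1 Introduction

When a covariate is observed only in bins, treated and untreated units in the same bin need not be comparable. Liu (2026) addresses this problem with $c$-mean dependence, which places each average unobserved potential outcome between the lowest and highest observed means in nearby bins. The resulting sharp bounds on the average treatment effect (ATE) and the average treatment effect on the treated (ATT) are averages of local maxima and minima. Liu estimates them by plug-in and justifies bootstrap confidence bands for a fixed number of cells.

In applications, however, cells are numerous. Liu's study of military service uses more than 400 for each group of applicants. Sampling noise widens every local range, and averaging over cells does not remove this widening. Nor can it simply be subtracted, because some of the apparent noise may be real variation, which widens the identified set. How much of the width can a valid procedure remove?

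The first result answers this question for independent normal cell means with known standard errors and cell probabilities. I define a second-order modulus: the largest expected increase in the upper bound under a mean-zero perturbation whose covariance matrix has a given Frobenius norm. At every vector of cell means, this modulus gives the smallest attainable quantile of the excess length of a uniformly valid one-sided interval. The characterization holds in finite samples, for the ATT and the ATE, with arbitrary cell sizes and weights. It is exact up to a factor $1\pm\varepsilon$ and, for fixed $c$, a remainder of parametric order. An explicit procedure attains the bound simultaneously over any given low-dimensional linear model for the means and remains valid outside that model. For two-sided intervals, I obtain the exact leading constant when the means do not vary across bins.

Second, I draw two consequences for balanced designs with fixed $c$. For Lipschitz means and a fixed number of strata, the best expected length over all numbers of bins is of order $N^{-2/5}$. Intervals that contain the plug-in bounds cannot improve on $N^{-1/3}$. In addition, Liu's placebo benchmark can select $c=1$ when $c$-mean dependence fails for every $c$, whichever valid test of $c=1$ is used.

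The paper is related to the theory of optimal confidence intervals for linear functionals over convex classes (Donoho, 1994; Cai and Low, 2004; Armstrong and Kolesár, 2018). I borrow the quantile criterion from the last of these. The present model is not convex, and the two-point modulus of that theory is no larger in order than the remainder term here. Semenova (2023) and Ji, Lei, and Spector (2023) study upper bounds that are averages of minima, for which any fixed choice among the candidates remains valid. Liu's upper bound is an average of maxima, for which a fixed choice is generally too small.

The closest methods come from signal detection. Random-sign priors, weighted chi-square statistics, and the exponents $1/4$ and $2/5$ are familiar from Ingster's theory (Ingster and Suslina, 2003). With two bins and equal means, the present problem is essentially weighted $\ell_1$ detection, and I claim no novelty for that case. The power $2/3$ below is a matrix counterpart of the one in Valiant and Valiant (2017). Cai and Low (2011) study estimation of the $\ell_1$ norm, and Kania et al. (2025) obtain worst-case rates, up to logarithms, for testing whether it exceeds a tolerance. Abdalla, Paouris, and Vershynin (2026) characterize detection radii for regular sets of directions up to constants. Relative to this work, the contribution is the exact leading term at each mean vector, for a functional whose overlapping maxima do not separate across coordinates.

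Section 2 states the model. Section 3 derives the lower bound, and Section 4 attains it. Section 5 gives the two applications, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Pitfalls of Many Cells

### 2.1 Modeling Grouped Data

Let $D\in\{0,1\}$ be the treatment, $W\in\{1,\dots,K\}$ the ordered bin, and $V\in\{1,\dots,J\}$ the stratum formed by other covariates. Assume $K\ge2$, write $M:=JK$, and let $c\ge1$ be an integer. For $j=(d,w,v)$, let
$$m_j=m_d(w,v):=\mathrm E[Y\mid D=d,W=w,V=v],$$
and let $\mathcal N(j)$ be the set of indices $(d,w',v)$ with $|w'-w|\le c$. Under $c$-mean dependence, $\mathrm E[Y(d)\mid D=1-d,W=w,V=v]$ lies between the smallest and largest $m_i$ over $i\in\mathcal N(j)$.

**Assumption 1 (Normal grouped data).** *The probabilities $\Pr(D=d,W=w,V=v)$ are known and positive. The reported means $\widehat m_j\sim N(m_j,s_j^2)$ are independent, and the $s_j>0$ are known.*

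This is Liu's grouped sampling model with normal outcomes and known variances. Lower bounds under Assumption 1 therefore apply to procedures that are uniformly valid in the larger model.

Set $\theta_j:=(2d-1)m_j/s_j$ and $y_j:=(2d-1)\widehat m_j/s_j$, so that $y=\theta+\xi$ with $\xi\sim N(0,I_{2M})$. By Proposition 4 of Liu (2026) and its extension to additional covariates, the sharp identified set is
$$\Theta(\theta):=[-h(-\theta),\,h(\theta)],\qquad h(\theta):=\sum_jp^{\rm obs}_js_j\theta_j+\sum_jp^{\rm cf}_j\max_{i\in\mathcal N(j)}s_i\theta_i.\tag{1}$$
For the ATT, $p^{\rm obs}_{(1,w,v)}=p^{\rm cf}_{(0,w,v)}=\Pr(W=w,V=v\mid D=1)$, and the other weights are zero. For the ATE, $p^{\rm obs}_{(d,w,v)}=p^{\rm cf}_{(1-d,w,v)}=\Pr(D=d,W=w,V=v)$. A *design* consists of the target, $J$, $K$, $c$, the probabilities, and the standard errors.

Choosing one *donor* $i\in\mathcal N(j)$ for each $j$ turns (1) into a linear function $a'\theta$. Let $\mathcal A$ be the finite set of these weight vectors, so that $h(\theta)=\max_{a\in\mathcal A}a'\theta$. Define $\omega_j:=\max_{a\in\mathcal A}a_j$ and $\rho:=|\omega|$, where $|\cdot|$ is the Euclidean norm. Then
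$$|a|\le\rho\ \text{ for }a\in\mathcal A,\qquad |h(\theta)-h(\tilde\theta)|\le\sum_j\omega_j|\theta_j-\tilde\theta_j|.\tag{2}$$
Thus, $\rho$ bounds the standard error of every estimator with fixed donors and represents the parametric order.

Let $\mathcal S$ be the span of the differences of elements of $\mathcal A$, let $r\ge1$ be its dimension, and let $\Pi$ be the orthogonal projection on $\mathcal S$. Call $\theta$ *flat* if $\Pi\theta=0$. This holds whenever $m_d(w,v)$ does not depend on $w$.

**Definition 1 (Honesty).** *Fix $\alpha\in(0,1/2)$. A possibly randomized confidence set $\mathrm{CS}$ is honest if $\Pr_\theta(\tau\in\mathrm{CS})\ge1-\alpha$ for all $\theta$ and all $\tau\in\Theta(\theta)$. An upper bound $U$ is honest if $(-\infty,U]$ is.*

Honesty is weaker than covering the whole identified set, or covering it for several values of $c$ at once. The lower bounds below thus apply to those tasks as well.

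### 2.2 When Noise Dominates the Bounds

In the *balanced design*, the target is the ATT and $\Pr(W=w,V=v\mid D=1)=1/M$. Each cell has $n=N/M\ge2$ independent observations of each treatment status, with variance $\sigma^2$. Three scales matter:
$$\rho\le\frac{(2c+2)\sigma}{\sqrt N},\qquad s_*:=\frac{\sigma M^{1/4}}{\sqrt N},\qquad s:=s_j=\frac{\sigma M^{1/2}}{\sqrt N}.$$
Let $P_\Delta$ be the distribution with $m_0\equiv0$ and $m_1\equiv\Delta$, under which the ATT is point identified and equals $\Delta$. Define
$$\psi(x):=\tfrac12\left\{\exp\left(\tfrac32(x/s_*)^4\right)-1\right\}^{1/2}.$$

**Proposition 1 (Two scales in the balanced design).** *Suppose Assumption 1 holds and the design is balanced.*

*(i) Every honest set satisfies $P_\Delta(\Delta+x\in\mathrm{CS})\ge1-\alpha-\psi(x)$ for all real $\Delta$ and $x$.*

*(ii) At every $\theta$, the plug-in interval $\Theta(y)$ has expected length at least $2s/\sqrt\pi$.*

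Part (i) holds because a zigzag of amplitude $|x|\ll s_*$ in the cell means is undetectable, yet it moves each endpoint of the identified set by $|x|$. Part (ii) applies to the bands that Liu reports, which contain $\Theta(y)$ because their critical value is truncated at zero. For fixed $M$, the setting of Liu's theory, the three scales have the same order. For large $M$, they separate.

## 3 The Second-Order Modulus

### 3.1 A Lower Bound for Honest Inference

The zigzag is one way of hiding variation in the noise. The next definition searches over all of them. Write $\|\cdot\|_F$ for the Frobenius norm.

**Definition 2 (Second-order modulus).** *For $u\ge0$, let*
$$G_\theta(u):=\sup\left\{\mathrm E[h(\theta+\delta)]-h(\theta)\ \middle|\ \mathrm E[\delta]=0,\ \|\mathrm E[\delta\delta']\|_F\le u\right\},$$
*where the supremum is over random vectors $\delta\in\mathbb R^{2M}$.*

The function $G_\theta$ is nondecreasing and vanishes at zero. It is concave because perturbations can be mixed. In particular,
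$$G_\theta(tu)\le tG_\theta(u)\qquad\text{for }t\ge1.\tag{3}$$
For a distribution $\nu$ on $\mathcal A$, let $\bar a_\nu$ and $\Omega_\nu$ be its mean and covariance matrix. Define
$$\Gamma(\nu):=\left(\operatorname{tr}\Omega_\nu^{2/3}\right)^{3/4},\qquad\Gamma:=\max_\nu\Gamma(\nu).$$

**Proposition 2 (The modulus as a concave program).** *In every design, the supremum in Definition 2 is attained, and*
$$G_\theta(u)=\max_\nu\left\{\bar a_\nu'\theta-h(\theta)+\sqrt u\,\Gamma(\nu)\right\}.\tag{4}$$
*The objective is concave in $\nu$. Moreover, $G_\theta(u)\le\Gamma\sqrt u$, with equality if $\theta$ is flat.*

In (4), $h(\theta)-\bar a_\nu'\theta$ is the cost of using donors that are not maximizers under $\theta$. The last term is the gain from making the donors unpredictable.

For $\beta\in(\alpha,1)$, let $u_\beta:=\sqrt2\,(z_{1-\alpha}+z_\beta)$, where $z_\beta$ is the standard normal $\beta$-quantile. Write $q_{\beta,\theta}(\cdot)$ for the $\beta$-quantile of a statistic under $\theta$.

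**Proposition 3 (Efficiency bound).** *Suppose Assumption 1 holds. Let $\beta\in(\alpha,1)$ and $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $(\alpha,\beta,\varepsilon)$, such that the following hold in every design and at every $\theta$.*

*(i) Every honest set satisfies $\Pr_\theta(h(\theta)+x\in\mathrm{CS})>1-\beta$ whenever*
$$\rho\le x\le(1-\varepsilon)G_\theta(u_\beta)-C\sqrt c\,\rho.$$

*(ii) Every honest upper bound satisfies*
$$q_{\beta,\theta}\big(U-h(\theta)\big)\ge(1-\varepsilon)G_\theta(u_\beta)-C\sqrt c\,\rho.$$

The bound holds at each $\theta$, so even a correct guess about the cell means cannot help an honest procedure escape it. Since $\Theta(-\theta)=-\Theta(\theta)$, the same statements hold at the lower endpoint with $G_{-\theta}$ in place of $G_\theta$.

A perturbation with a small covariance matrix can still be easy to detect through its higher moments. The proof uses the local form of $c$-mean dependence to replace any perturbation by one made of small independent blocks, at almost no loss. For such perturbations, only the covariance matrix matters.

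### 3.2 Interpreting the Modulus

The next result evaluates the modulus in several cases. When $K=2$, write $g_v:=|m_0(2,v)-m_0(1,v)|$.

**Proposition 4 (The modulus in the balanced design).** *Suppose the design is balanced.*

*(i) $0.6\,s_*\le\Gamma\le(2c+2)s_*$. If $c\ge K-1$, then $\Gamma=(K-1)^{3/4}K^{-1/4}s_*$.*

*(ii) If $K=2$ and $g_v=g$ for all $v$, then*
$$G_\theta(u)=\tfrac12\left\{\left(g^2+2s^2u/\sqrt J\right)^{1/2}-g\right\}.$$

*(iii) If $K=2$ and $g_v=sv/J$, then for every $u>0$,*
$$\liminf_{J\to\infty}\frac{G_\theta(u)}{\sigma J^{1/10}/\sqrt N}>0.$$

By part (i), the remainder in Proposition 3 is negligible at flat $\theta$ when $M$ is large and $c$ is fixed. Part (ii) has the form of Scarf's (1958) mean-variance bound. It moves from order $s_*$ to order $\sigma/\sqrt N$ as the gap grows to one cell-level standard error. Part (iii) shows that the parametric rate can be unattainable even when no two neighboring means are equal.

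## 4 Efficient Inference

This section constructs an upper bound that attains Proposition 3 near a guess $\theta^\circ$. The guess affects length but not coverage. Fix $u>0$ and $\lambda\in(0,\alpha/2)$.

First, let $\widetilde\Omega_\nu:=\Omega_\nu+\rho^2r^{-3/2}\Pi$, and let $\nu$ maximize the concave function
$$\bar a_\nu'\theta^\circ+\sqrt u\left(\operatorname{tr}\widetilde\Omega_\nu^{2/3}\right)^{3/4}.\tag{5}$$
At the maximizer, set
$$\bar a:=\bar a_\nu,\qquad\gamma:=\left(\operatorname{tr}\widetilde\Omega_\nu^{2/3}\right)^{3/4},\qquad B:=\gamma^{-2/3}\widetilde\Omega_\nu^{1/3},$$
and let $b$ be the largest eigenvalue of $B$.

Second, let $-t_B$ be the $(\alpha-2\lambda)$-quantile of $\xi'B\xi-\operatorname{tr}B$, whose distribution is known. Define
$$\overline Q:=\frac{(y-\theta^\circ)'B(y-\theta^\circ)-\operatorname{tr}B+t_B+b/\lambda^2}{1-\lambda},\qquad U:=\bar a'y+\frac\rho{\sqrt\lambda}+\frac{\gamma\,(u+\overline Q)}{2\sqrt u}.\tag{6}$$

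**Proposition 5 (Attaining the bound).** *Suppose Assumption 1 holds.*

*(i) The bound $U$ in (6) is honest.*

*(ii) Let $\beta\in(\alpha,1)$, $\varepsilon\in(0,1)$, $R\ge0$, and $u=u_\beta$. There are $\lambda$ and $C$, depending only on $(\alpha,\beta,\varepsilon,R)$, such that in every design and for every $\theta^\circ$,*
$$q_{\beta,\theta}\big(U-h(\theta)\big)\le(1+\varepsilon)G_\theta(u_\beta)+C\rho\tag{7}$$
*whenever $|\Pi(\theta-\theta^\circ)|\le R$.*

The first-order condition for (5) yields a quadratic function that lies above $h$ everywhere, and $U$ is a confidence bound for that quadratic. This step adapts the equivalence theorem for optimal experimental designs (Kiefer, 1974).

The guess can be estimated from a working model.

**Corollary 6 (Working models).** *Suppose Assumption 1 holds. Let $\beta\in(\alpha,1)$ and $\varepsilon\in(0,1)$, and let $\mathcal L$ be a linear subspace with $\dim\Pi\mathcal L\le r_0$. There is a randomized upper bound that is honest over all $\theta$ and satisfies (7) at every $\theta\in\mathcal L$, with $C$ depending only on $(\alpha,\beta,\varepsilon,r_0)$.*

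For example, the model in which $m_d(w,v)$ is additive in $w$ and $v$ allows $r_0=2K$, however many strata there are.

For two-sided inference, take $\theta^\circ=0$ and define
$$\mathrm{CI}:=\left[\bar a'y\pm\left(\rho/\sqrt\lambda+\gamma\,\overline Q_+^{1/2}\right)\right],\tag{8}$$
where $x_+:=\max\{x,0\}$. Let $\zeta:=\sqrt2\,(Z+z_{1-\alpha})_+$ with $Z\sim N(0,1)$, and let $\kappa_\alpha:=2\mathrm E[\sqrt\zeta]$. Write $\operatorname{len}$ for Lebesgue measure.

**Corollary 7 (Expected length).** *Suppose Assumption 1 holds, and let $\varepsilon\in(0,1)$. There are $\lambda$ and $C$, depending only on $(\alpha,\varepsilon)$, such that the following hold in every design.*

*(i) For every honest set and every $\theta$,*
$$\mathrm E_\theta[\operatorname{len}(\mathrm{CS}\setminus\Theta(\theta))]\ge(1-\varepsilon)\,\mathrm E[G_\theta(\zeta)+G_{-\theta}(\zeta)]-C\sqrt c\,\rho.$$
*At flat $\theta$, the right side equals $(1-\varepsilon)\kappa_\alpha\Gamma-C\sqrt c\,\rho$.*

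*(ii) The interval (8) contains $\Theta(\theta)$ with probability at least $1-\alpha$ at every $\theta$. At flat $\theta$, its expected length is at most $(1+\varepsilon)\kappa_\alpha\Gamma+C\rho$.*

Hence, whenever $\sqrt c\,\rho/\Gamma\to0$, the shortest expected length at flat means is asymptotic to $\kappa_\alpha\Gamma$, where $\kappa_{0.05}\approx2.87$. Covering the whole identified set then costs no more than covering the effect.

## 5 Applications

### 5.1 Choosing the Number of Bins

For fixed $c$, finer bins shrink the identified set but leave more room for hidden variation. To study this tradeoff, fix $L>0$ and let $\mathcal F$ contain all $\theta$ with $|m_0(w+1,v)-m_0(w,v)|\le L/K$ for all $w<K$ and all $v$. Define
$$\mathcal R(\mathrm{CS}):=\sup_{\theta\in\mathcal F}\mathrm E_\theta[\operatorname{len}(\mathrm{CS})].$$
The class $\mathcal F$ is used only to evaluate length. Honesty is still required at every $\theta$.

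**Proposition 8 (Optimal length with $K$ bins).** *Suppose Assumption 1 holds and the design is balanced. The following hold with constants depending only on $(c,\alpha,\sigma,L)$.*

*(i) The infimum of $\mathcal R$ over honest sets is of order $K^{-1}+M^{1/4}N^{-1/2}$. This order is attained by an interval, based on the cell sample means and variances, that also covers the identified set with probability at least $1-\alpha$ for nonnormal outcomes whose fourth central moments are at most $3\sigma^4$.*

*(ii) If $\mathrm{CS}$ always contains $\Theta(y)$, then $\mathcal R(\mathrm{CS})$ is at least of order $K^{-1}+M^{1/2}N^{-1/2}$.*

*(iii) If coverage is required only when $m_0(w,v)$ is nondecreasing in $w$, then $\mathcal R$ of order at most $K^{-1}+N^{-1/2}$ is attainable.*

Minimizing these expressions over $K$ with $J$ fixed gives the following orders.

| Procedure | Number of bins | Length |
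|---|---|---|
| Contains the plug-in bounds | $N^{1/3}$ | at least $N^{-1/3}$ |
| Optimal under $c$-mean dependence | $N^{2/5}$ | $N^{-2/5}$ |
| Also assumes nondecreasing means | $N^{1/2}$ or more | at most $N^{-1/2}$ |

Liu motivates $c=1$ by monotonicity of the outcome regression. When the observed means are nondecreasing, assuming that they are leaves the identified set unchanged. The last two rows show that it nevertheless changes the attainable rate.

### 5.2 Placebo Tests

For an outcome that treatment cannot affect, $c$-mean dependence of $Y(0)$ requires $m_1(w,v)$ to lie in the local range of $m_0$. Liu proposes the smallest $c$ that is not rejected as a benchmark. Under $P_\Delta$ with $\Delta>0$, the restriction fails in every cell and for every $c$.

**Proposition 9 (Limits of the placebo benchmark).** *Suppose Assumption 1 holds, the design is balanced, and a placebo outcome has distribution $P_\Delta$ with $\Delta>0$.*

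*(i) Every level-$\alpha$ test of $1$-mean dependence of $Y(0)$ rejects with probability at most $\alpha+\psi(\Delta)$. If $\sqrt N\Delta/\sigma\to\infty$ and $\Delta/s_*\to0$, then the usual $t$-test rejects $c=0$ with probability approaching one, and the benchmark equals one with probability at least $1-\alpha-o(1)$.*

*(ii) If $\Delta\le s/2$, then a confidence set that contains the plug-in bounds at $c=1$ excludes zero with probability $O(1/M)$.*

Liu's placebo tests often reject $c=0$ and never reject $c=1$. Proposition 9 shows that this pattern can arise when no value of $c$ is correct. At $\Delta=s/2$, the $t$-statistic for $c=0$ has mean $\sqrt{M/8}$, which is about 7.6 for $M=467$. The design in Liu's application is unbalanced, so this number indicates scale only. It does not show that $1$-mean dependence fails in those data.

## 6 Conclusion

Under $c$-mean dependence, variation across neighboring cells widens the identified set even when it is too small to detect. In the normal grouped model, the second-order modulus gives the leading cost of allowing for such variation. In balanced designs with many cells and flat means, this cost is well below the width of the plug-in bounds and well above the usual standard error.

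The exact constants require normal cell means and known standard errors. The constants in the remainders are not explicit and may matter with a few hundred cells. Finally, the bound is attained over any given low-dimensional linear model, but I do not claim that one procedure attains it at all $\theta$ simultaneously.

# Supplementary Material

Negative powers of a positive semidefinite matrix are taken on its range.

## S.1 Proofs for Section 2

**Proof of Proposition 1.** For (i), split each stratum into runs of two or three consecutive bins. Keep $m_1\equiv\Delta$. On each run, set $m_0$ equal to $\pm(x,-x)$ or $\pm(x,-x,x)$, with independent fair signs across runs. Every neighborhood contains both $x$ and $-x$, so the identified set is $[\Delta-|x|,\Delta+|x|]$ for every choice of signs. An honest set therefore contains $\Delta+x$ with probability at least $1-\alpha$ under the mixture over signs.

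Let $\Lambda$ be the likelihood ratio of this mixture to $P_\Delta$, and let $\ell_k\in\{2,3\}$ be the run lengths. Since $\cosh t\le e^{t^2/2}$ and $\sum_k\ell_k^2\le3M$,
$$\mathrm E[\Lambda^2]=\prod_k\cosh(\ell_kx^2/s^2)\le\exp\left(\frac{3Mx^4}{2s^4}\right).$$
The total variation distance is at most $\frac12(\mathrm E[\Lambda^2]-1)^{1/2}\le\psi(x)$, which proves (i).

For (ii), the length of $\Theta(y)$ is the average over cells of the local range of $\widehat m_0$. Each range is at least the absolute difference of two adjacent sample means. That difference is normal with variance $2s^2$, so its expected absolute value is at least $2s/\sqrt\pi$. ∎

## S.2 Proofs for Section 3

**Proof of Proposition 2.** Let $\delta$ be feasible, with covariance matrix $\Sigma$. Let $a$ be the first maximizer of $a'(\theta+\delta)$ in a fixed ordering of $\mathcal A$, and let $\nu$ be its law. Then
$$\mathrm E[h(\theta+\delta)]=\bar a_\nu'\theta+\mathrm E[(a-\bar a_\nu)'\delta].$$
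The vector $a-\bar a_\nu$ lies in the range of $\Omega_\nu$ almost surely. Applying the Cauchy–Schwarz inequality to $\Omega_\nu^{-1/6}(a-\bar a_\nu)$ and $\Omega_\nu^{1/6}\delta$, and then to the trace, gives
$$\mathrm E[(a-\bar a_\nu)'\delta]\le(\operatorname{tr}\Omega_\nu^{2/3})^{1/2}\big(\operatorname{tr}(\Omega_\nu^{1/3}\Sigma)\big)^{1/2}\le(\operatorname{tr}\Omega_\nu^{2/3})^{3/4}\|\Sigma\|_F^{1/2}\le\sqrt u\,\Gamma(\nu).$$

Conversely, given $\nu$, draw $a\sim\nu$ and set
$$\delta:=\sqrt u\,\Gamma(\nu)^{-1/3}\Omega_\nu^{-1/3}(a-\bar a_\nu),$$
or $\delta:=0$ if $\Gamma(\nu)=0$. In the first case, the covariance matrix is $u\Gamma(\nu)^{-2/3}\Omega_\nu^{1/3}$, which has Frobenius norm $u$. In both cases,
$$\mathrm E[h(\theta+\delta)]\ge\mathrm E[a'(\theta+\delta)]=\bar a_\nu'\theta+\sqrt u\,\Gamma(\nu).$$
This proves (4). The maximum over $\nu$ exists by compactness, so the supremum is attained.

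The map $\nu\mapsto\Omega_\nu$ is concave in the positive semidefinite order. The maps $\Omega\mapsto\operatorname{tr}\Omega^{2/3}$ and $t\mapsto t^{3/4}$ are concave and increasing. Hence, the objective is concave. Finally, $\bar a_\nu'\theta\le h(\theta)$, with equality for all $\nu$ when $\theta$ is flat. ∎

Call $\delta$ a *$(u,\eta)$-perturbation* if it consists of independent mean-zero subvectors $\delta_k$ with $|\delta_k|\le2\eta$, whose covariance matrices satisfy $\operatorname{tr}\Sigma_k\le\eta^2$ and $\sum_k\|\Sigma_k\|_F^2\le u^2$.

**Lemma S.1 (Localization).** *For every $\theta$, all $u,\eta>0$, and every integer $\ell\ge1$, there is a $(u,\eta)$-perturbation with*
$$\mathrm E[h(\theta+\delta)]-h(\theta)\ge(1-2c/\ell)\,G_\theta(u)-2\sqrt\ell\,\rho u/\eta.$$

**Proof.** Let $\delta^0$ attain $G_\theta(u)$, and define
$$e_j:=p_j^{\rm cf}\left(\mathrm E\Big[\max_{i\in\mathcal N(j)}s_i(\theta_i+\delta_i^0)\Big]-\max_{i\in\mathcal N(j)}s_i\theta_i\right).$$
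Then $e_j\ge0$ by Jensen's inequality, and $\sum_je_j=G_\theta(u)$.

*Independence.* This step uses the shifting device of Hochbaum and Maass (1985). For an offset $o\in\{0,\dots,\ell-1\}$, group the indices into blocks with common values of $d$, $v$, and $\lfloor(w+o)/\ell\rfloor$. A neighborhood contains at most $2c$ adjacent pairs, and each pair is separated by exactly one offset. Averaging over offsets shows that, for some offset, the $e_j$ whose neighborhoods are split sum to at most $(2c/\ell)G_\theta(u)$. Fix this offset.

Let $\delta^1$ have independent blocks $\delta^1_k$, each distributed as the corresponding block of $\delta^0$. Their covariance matrices are diagonal blocks of $\mathrm E[\delta^0\delta^{0\prime}]$, so $\sum_k\|\Sigma_k^1\|_F^2\le u^2$. Replacing $\delta^0$ by $\delta^1$ leaves each unsplit $e_j$ unchanged and each split $e_j$ nonnegative. Hence,
$$\mathrm E[h(\theta+\delta^1)]-h(\theta)\ge(1-2c/\ell)G_\theta(u).$$

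*Truncation.* Let $\delta_k$ be $\delta_k^1\mathbb I\{|\delta_k^1|\le\eta\}$ minus its mean. Then $|\delta_k|\le2\eta$ and $\operatorname{tr}\Sigma_k\le\eta^2$. Also, $0\preceq\Sigma_k\preceq\Sigma_k^1$, which implies $\|\Sigma_k\|_F\le\|\Sigma_k^1\|_F$. Thus, $\delta$ is a $(u,\eta)$-perturbation.

The difference $\delta_k^1-\delta_k$ is $\delta_k^1\mathbb I\{|\delta_k^1|>\eta\}$ minus its mean. Since a block has at most $\ell$ coordinates,
$$\mathrm E|\delta_k^1-\delta_k|\le2\operatorname{tr}\Sigma_k^1/\eta\le2\sqrt\ell\,\|\Sigma_k^1\|_F/\eta.$$
Let $\omega_{(k)}$ be the subvector of $\omega$ for block $k$. By (2) and the Cauchy–Schwarz inequality,
$$\mathrm E|h(\theta+\delta^1)-h(\theta+\delta)|\le\sum_k|\omega_{(k)}|\,\mathrm E|\delta_k^1-\delta_k|\le2\sqrt\ell\,\rho u/\eta.\qquad∎$$

**Lemma S.2 (Small perturbations are hard to detect).** *Let $0<u<u_\beta$. There is $\eta\in(0,1/2]$, depending only on $(\alpha,\beta,u)$, with the following property in every dimension. If $\delta$ is a $(u,\eta)$-perturbation independent of $\xi$, and $\varphi$ takes values in $[0,1]$ with $\mathrm E[\varphi(\xi+\delta)]\ge1-\alpha-\eta$, then $\mathrm E[\varphi(\xi)]>1-\beta$.*

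**Proof.** Otherwise, there is a sequence of counterexamples with $\eta\to0$. The likelihood ratio of $\xi+\delta$ to $\xi$, evaluated at $\xi$, is $\Lambda=\prod_k(1+X_k)$, where
$$X_k:=\mathrm E\left[\exp(\delta_k'\xi_k-|\delta_k|^2/2)\mid\xi\right]-1.$$
The $X_k$ are independent with mean zero. Let $\tilde\delta$ be an independent copy of $\delta$. The variable $\delta_k'\tilde\delta_k$ has mean zero, second moment $\|\Sigma_k\|_F^2$, and absolute value at most $4\eta^2$. Hence, uniformly in $k$,
$$\mathrm E[X_k^2]=\mathrm E[\exp(\delta_k'\tilde\delta_k)]-1=\tfrac12\|\Sigma_k\|_F^2(1+o(1)).$$
Along a subsequence, $\sum_k\mathrm E[X_k^2]\to t^2$ for some $t\in[0,u/\sqrt2]$.

Nelson's (1973) hypercontractive inequality states that $\|\mathsf Tf\|_4\le\|f\|_2$ under the standard Gaussian measure, where $\mathsf Tf(x):=\mathrm E[f(x/\sqrt3+\sqrt{2/3}\,\xi)]$. The operator $\mathsf T$ maps the version of $X_k$ built from $\sqrt3\,\delta_k$ to $X_k$. For small $\eta$, this gives
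$$\mathrm E[X_k^4]^{1/2}\le\mathrm E[\exp(3\delta_k'\tilde\delta_k)]-1\le5\|\Sigma_k\|_F^2.$$
Since $\|\Sigma_k\|_F\le\eta^2$, it follows that $\sum_k\mathrm E[X_k^4]\le25\eta^4u^2\to0$.

Consequently, $\max_k|X_k|\to0$ and $\sum_kX_k^2\to t^2$ in probability. Also, $\sum_kX_k\rightsquigarrow tZ$, by Lyapunov's theorem if $t>0$ and trivially if $t=0$. Expanding the logarithm gives $\Lambda\rightsquigarrow\Lambda_\infty:=\exp(tZ-t^2/2)$.

Set $A:=\exp(tz_\beta-t^2/2)$. For each counterexample,
$$1-\alpha-\eta\le\mathrm E[\varphi(\xi)\Lambda]\le A(1-\beta)+\mathrm E[(\Lambda-A)_+].$$
Because $\mathrm E[(\Lambda-A)_+]=1-\mathrm E[\min\{\Lambda,A\}]$, the right side converges to
$$A(1-\beta)+\mathrm E[(\Lambda_\infty-A)_+]=\Phi(t-z_\beta),$$
where $\Phi$ is the standard normal distribution function. Thus, $t\ge z_{1-\alpha}+z_\beta=u_\beta/\sqrt2$, a contradiction. ∎

**Proof of Proposition 3.** Set $u:=(1-\varepsilon/2)u_\beta$ and $\ell:=\lceil4c/\varepsilon\rceil$. Take $\eta$ from Lemma S.2 and $\delta$ from Lemma S.1. By (3) and $(1-\varepsilon/2)^2\ge1-\varepsilon$,
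$$\mathrm E[h(\theta+\delta)]-\rho\ge h(\theta)+(1-\varepsilon)G_\theta(u_\beta)-C\sqrt c\,\rho$$
for a constant $C$ depending only on $(\alpha,\beta,\varepsilon)$. By Jensen's inequality, the lower endpoint of $\Theta(\theta+\delta)$ has mean at most $-h(-\theta)\le h(\theta)$.

The Efron–Stein inequality and (2) bound the variance of each endpoint by $\sum_k|\omega_{(k)}|^2\operatorname{tr}\Sigma_k\le\eta^2\rho^2$. With probability at least $1-2\eta^2$, both endpoints are therefore within $\rho$ of their means. On this event, $h(\theta)+x\in\Theta(\theta+\delta)$ for every $x$ in the range in (i).

Fix such an $x$, and let $\varphi(\xi):=\Pr(h(\theta)+x\in\mathrm{CS}\mid y=\theta+\xi)$. Honesty gives
$$\mathrm E[\varphi(\xi+\delta)]\ge(1-\alpha)(1-2\eta^2)\ge1-\alpha-\eta.$$
Lemma S.2 now proves (i).

For (ii), if the range in (i) is nonempty, apply (i) to $(-\infty,U]$ at the right endpoint of that range. If it is empty, note that $\Pr_\theta(U\ge h(\theta))\ge1-\alpha>1-\beta$. The quantile is then nonnegative, and (ii) holds with $C+1$ in place of $C$. ∎

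**Proof of Proposition 4.** Only the coordinates of $a$ with $d=0$ vary, and their sum in each stratum is $s/J$. Hence, $r\le J(K-1)$. Hölder's inequality for the eigenvalues gives
$$\Gamma(\nu)\le\{J(K-1)\}^{1/4}(\operatorname{tr}\Omega_\nu)^{1/2},\tag{S.1}$$
with equality if $\Omega_\nu$ has $J(K-1)$ equal nonzero eigenvalues.

For (i), the upper bound follows from $\operatorname{tr}\Omega_\nu\le\rho^2$. For the lower bound, form $J\lfloor K/2\rfloor\ge M/3$ disjoint pairs of adjacent cells. In each pair, let an independent fair coin choose one member as the donor for both. Unpaired cells use themselves. Each pair contributes an eigenvalue $2s^2/M^2$, so
$$\Gamma\ge(M/3)^{3/4}\sqrt2\,s/M\ge0.6\,s_*.$$

The varying part of $a$ in each stratum is $s/J$ times a probability vector, so $\operatorname{tr}\Omega_\nu\le(s^2/J)(1-1/K)$. If $c\ge K-1$, each stratum can independently choose one uniformly distributed donor for all of its cells. This gives equality here and in (S.1), and hence the stated value.

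When $K=2$, the varying part of $a$ in stratum $v$ is $\frac s{2J}(1+x_v,1-x_v)$ with $x_v\in\{-1,0,1\}$. Label the cells so that $x_v=1$ is optimal under $\theta$. Then
$$h(\theta)-a'\theta=\sum_v\frac{g_v(1-x_v)}{2J},$$
and the nonzero eigenvalues of $\Omega_\nu$ are those of $\frac{s^2}{2J^2}\operatorname{Cov}(x)$.

For (ii), let $\bar x:=J^{-1}\sum_v\mathrm E[x_v]$. Then $\operatorname{tr}\operatorname{Cov}(x)\le J(1-\bar x^2)$. Independent signs with mean $\bar x$ give equality here and in (S.1). Therefore,
$$G_\theta(u)=\max_{|\bar x|\le1}\left\{-\frac g2(1-\bar x)+\left(\frac{s^2u}{2\sqrt J}\right)^{1/2}\sqrt{1-\bar x^2}\right\},$$
which equals the stated expression.

For (iii), fix $t>0$. Use independent fair signs in the first $J':=\lfloor tJ^{4/5}\rfloor$ strata, and set $x_v=1$ elsewhere. For large $J$, (4) gives
$$G_\theta(u)\ge\sqrt{\frac u2}\,\frac{s(J')^{3/4}}J-\frac{sJ'(J'+1)}{4J^2}=sJ^{-2/5}\left(\sqrt{\frac u2}\,t^{3/4}-\frac{t^2}4+o(1)\right).$$
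The limit of the last factor is positive for small $t$, and $sJ^{-2/5}=\sqrt2\,\sigma J^{1/10}/\sqrt N$. ∎

## S.3 Proofs for Section 4

The definition of $\widetilde\Omega_\nu$, subadditivity of fractional powers, and $\operatorname{tr}\Omega_\nu\le\rho^2$ give
$$\gamma\le\Gamma(\nu)+\rho,\qquad\|B\|_F=1,\qquad b^3\le2\rho^2/\gamma^2.\tag{S.2}$$
Write $Q:=(\theta-\theta^\circ)'B(\theta-\theta^\circ)$, $T:=\xi'B\xi-\operatorname{tr}B$, and $T_1:=2(\theta-\theta^\circ)'B\xi$. Then
$$(1-\lambda)\overline Q=Q+T_1+T+t_B+b/\lambda^2,\qquad\operatorname{Var}(T)=2,\qquad\operatorname{Var}(T_1)\le4bQ.\tag{S.3}$$

**Lemma S.3 (First-order condition).** *For every $a\in\mathcal A$,*
$$(a-\bar a)'\theta^\circ+\frac{\sqrt u}{2\gamma}(a-\bar a)'B^{-1}(a-\bar a)\le\frac{\sqrt u\,\gamma}2.$$

**Proof.** Mix $\nu$ with a point mass at $a$, with weight $t$ on the latter. At $t=0$, the mean has derivative $a-\bar a$, and the covariance matrix has derivative $(a-\bar a)(a-\bar a)'-\Omega_\nu$. Since $\widetilde\Omega_\nu$ is positive definite on $\mathcal S$, the objective (5) has derivative
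$$(a-\bar a)'\theta^\circ+\frac{\sqrt u}{2\gamma^{1/3}}\left\{(a-\bar a)'\widetilde\Omega_\nu^{-1/3}(a-\bar a)-\operatorname{tr}\big(\widetilde\Omega_\nu^{-1/3}\Omega_\nu\big)\right\},$$
which must be nonpositive. The claim follows from $\widetilde\Omega_\nu^{-1/3}=\gamma^{-2/3}B^{-1}$ and $\operatorname{tr}(\widetilde\Omega_\nu^{-1/3}\Omega_\nu)\le\gamma^{4/3}$. ∎

**Lemma S.4 (The quadratic statistic).**

*(i) At every $\theta$, with probability at least $1-\alpha$, both $Q\le\overline Q$ and $|\bar a'\xi|\le\rho/\sqrt\lambda$.*

*(ii) Suppose $|\Pi(\theta-\theta^\circ)|\le R$. Then $\mathrm E[\overline Q^2]$ is bounded by a constant depending only on $(\alpha,\lambda,R)$. Along any sequence of such problems with $b\to0$,*
$$\overline Q\rightsquigarrow\sqrt2\,(Z+z_{1-\alpha+2\lambda})/(1-\lambda).$$

**Proof.** For (i), the event $T<-t_B$ has probability $\alpha-2\lambda$. Since $(\lambda Q+b/\lambda^2)^2\ge4bQ/\lambda$, Chebyshev's inequality bounds the probability of $T_1<-\lambda Q-b/\lambda^2$ by $\lambda$. Since $|\bar a|\le\rho$, it also bounds the probability of $|\bar a'\xi|>\rho/\sqrt\lambda$ by $\lambda$. Outside these three events, (S.3) gives $\overline Q\ge Q$.

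For (ii), note that $b\le1$ and $Q\le bR^2$, and that $|t_B|\le\{2/(\alpha-2\lambda)\}^{1/2}$ by Chebyshev's inequality. The moment bound follows from (S.3). If $b\to0$, then $Q$, $T_1$, and $b/\lambda^2$ vanish in probability. The variable $T$ is a weighted sum of independent centered $\chi_1^2$ variables, whose weights are at most $b$ and have squares summing to one. By Lyapunov's theorem, $T\rightsquigarrow\sqrt2Z$, and hence $t_B\to\sqrt2\,z_{1-\alpha+2\lambda}$. ∎

**Proof of Proposition 5.** *Validity.* Since $a-\bar a\in\mathcal S$, completing the square gives
$$(a-\bar a)'(\theta-\theta^\circ)\le\frac{\sqrt u}{2\gamma}(a-\bar a)'B^{-1}(a-\bar a)+\frac{\gamma Q}{2\sqrt u}.$$
Adding the inequality in Lemma S.3 and maximizing over $a$ yields
$$h(\theta)\le\bar a'\theta+\frac{\gamma(u+Q)}{2\sqrt u}\qquad\text{for all }\theta.$$
On the event in Lemma S.4(i), the right side is at most $U$.

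*Length.* Let $\bar u:=(2\sqrt{1+\varepsilon}-1)u>u$. Choose $\lambda<\min\{\alpha,1-\beta\}/2$ so small that
$$\sqrt2\,(z_{1-\alpha+2\lambda}+z_{\beta+2\lambda})/(1-\lambda)\le\bar u.$$
With probability at least $1-\lambda$,
$$U-h(\theta)\le\bar a'\theta-h(\theta)+\frac{2\rho}{\sqrt\lambda}+\frac{\gamma(u+\overline Q)}{2\sqrt u}.\tag{S.4}$$

By Lemma S.4(ii), there is $b_0>0$, depending only on $(\alpha,\beta,\varepsilon,R)$, such that $\Pr_\theta(\overline Q\le\bar u)\ge\beta+\lambda$ whenever $b\le b_0$. If $\overline Q\le\bar u$, the last term in (S.4) is at most $\gamma\sqrt{(1+\varepsilon)u}$. By (S.2), (4), and (3), the right side of (S.4) is then at most
$$G_\theta\big((1+\varepsilon)u\big)+C\rho\le(1+\varepsilon)G_\theta(u)+C\rho.$$

If $b>b_0$, then $\gamma\le\sqrt2\,b_0^{-3/2}\rho$ by (S.2). By the moment bound in Lemma S.4(ii), $\overline Q$ is below a constant with probability at least $\beta+\lambda$. Since $\bar a'\theta\le h(\theta)$, the right side of (S.4) is then at most $C\rho$. In both cases, the bound on $U-h(\theta)$ holds with probability at least $\beta$. ∎

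**Proof of Corollary 6.** Draw $\tilde\xi\sim N(0,I)$ independently of $y$. For $\eta>0$, the vectors $y^{(1)}:=y+\tilde\xi/\eta$ and $y^{(2)}:=y-\eta\tilde\xi$ are independent. Let $\theta^\circ$ be the projection of $y^{(1)}$ on $\Pi\mathcal L$. If $\theta\in\mathcal L$, then $|\Pi(\theta-\theta^\circ)|^2$ is $1+\eta^{-2}$ times a chi-square variable with at most $r_0$ degrees of freedom.

Let $t:=\sqrt{1+\eta^2}$. The vector $y^{(2)}/t$ is the standardized data for the same cell means with standard errors $ts_j$. In that design, $\Pi$ and the identified set are unchanged, $\rho$ becomes $t\rho$, and the modulus becomes $u\mapsto G_\theta(t^2u)$.

Conditional on $y^{(1)}$, apply Proposition 5 to this design with guess $\theta^\circ/t$, quantile $\beta'\in(\beta,1)$, and accuracy $\varepsilon'$. The resulting bound is honest conditionally, and hence unconditionally. Choose $R$ so that $\beta'\Pr_\theta(|\Pi(\theta-\theta^\circ)|\le R)\ge\beta$ for all $\theta\in\mathcal L$. By (3), the $\beta$-quantile of excess length is then at most
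$$(1+\varepsilon')\,t^2\,(u_{\beta'}/u_\beta)\,G_\theta(u_\beta)+C\rho.$$
Taking $\varepsilon'$, $\eta$, and $\beta'-\beta$ small gives (7). ∎

**Proof of Corollary 7.** For (i), let $\zeta'$ be $\zeta$ rounded down to a finite grid that contains zero. On $\{\zeta>0\}$, (3) gives
$$G_\theta(\zeta)-G_\theta(\zeta')\le(1-\zeta'/\zeta)\max\{1,\zeta\}\,G_\theta(1).$$
Also, $G_\theta(1)\Pr(\zeta\ge1)\le\mathrm E[G_\theta(\zeta)]$. By dominated convergence, a grid depending only on $(\alpha,\varepsilon)$ therefore ensures that $\mathrm E[G_\theta(\zeta')]\ge(1-\varepsilon/2)\mathrm E[G_\theta(\zeta)]$.

Each positive grid point equals $u_\beta$ for some $\beta\in(\alpha,1)$, and $\Pr(\zeta'\ge u_\beta)=1-\beta$. Apply Proposition 3(i) with $\varepsilon/2$ at these finitely many values of $\beta$, and let $C$ be the largest of the constants. For every $x\ge\rho$,
$$\Pr{}_\theta(h(\theta)+x\in\mathrm{CS})\ge\Pr\left((1-\varepsilon/2)G_\theta(\zeta')-C\sqrt c\,\rho\ge x\right).$$
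Integrating over $x\ge\rho$, as in Pratt (1961), shows that the expected measure of $\mathrm{CS}$ above $h(\theta)$ is at least $(1-\varepsilon)\mathrm E[G_\theta(\zeta)]-(C+1)\sqrt c\,\rho$. The lower endpoint is symmetric. The value at flat $\theta$ follows from Proposition 2.

For (ii), Lemma S.3 with $\theta^\circ=0$ gives $(a-\bar a)'B^{-1}(a-\bar a)\le\gamma^2$. By the Cauchy–Schwarz inequality, $\Theta(\theta)\subseteq[\bar a'\theta\pm\gamma\sqrt Q]$. Coverage follows from Lemma S.4(i).

At flat $\theta$, Lemma S.4(ii) applies with $R=0$ and makes $\overline Q_+^{1/2}$ uniformly integrable. Choosing first $\lambda$ and then $b_0$ small gives $2\mathrm E[\overline Q_+^{1/2}]\le(1+\varepsilon)\kappa_\alpha$ whenever $b\le b_0$. The length bound then follows from $\gamma\le\Gamma+\rho$. If $b>b_0$, then $\gamma\le\sqrt2\,b_0^{-3/2}\rho$ and $\mathrm E[\overline Q_+^{1/2}]$ is bounded, so the expected length is at most $C\rho$. ∎

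## S.4 Proofs for Section 5

**Proof of Proposition 8.** *Lower bounds.* At $m_0(w,v)=Lw/K$, the identified set has length at least $L/K$. Every honest set thus has expected length at least $(1-\alpha)L/K$. Moreover, $\psi(x)\le1/3$ for $|x|\le0.7s_*$. By Proposition 1(i), the expected length under $P_0$ is at least $1.4(2/3-\alpha)s_*$. Both configurations lie in $\mathcal F$, which proves the lower bound in (i).

By Jensen's inequality, the expected length of $\Theta(y)$ is at least the length of $\Theta(\theta)$. Together with Proposition 1(ii), this proves (ii).

*Upper bound in (i).* Assume only that the outcomes are independent, identically distributed within each $(d,w,v)$, and have fourth central moments at most $3\sigma^4$. Let $g_{wv}:=m_0(w+1,v)-m_0(w,v)$, and define
$$\tau_0:=\frac1M\sum_{w,v}\{m_1(w,v)-m_0(w,v)\},\qquad H:=\frac1M\sum_{w<K,\,v}g_{wv}^2.$$
Each increment lies in at most $2c$ neighborhoods. Hence, the identified set is within $2cM^{-1}\sum|g_{wv}|\le2c\sqrt H$ of $\tau_0$.

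Let $\widehat\tau_0$ and $\widehat g_{wv}$ be the sample analogues, and let $\widehat\sigma^2_{wv}$ be the unbiased sample variance of the untreated outcomes in cell $(w,v)$. Then
$$\widehat H:=\frac1M\sum_{w<K,\,v}\left\{\widehat g_{wv}^2-\frac{\widehat\sigma_{wv}^2+\widehat\sigma_{w+1,v}^2}n\right\}$$
is unbiased for $H$. The moment condition gives $\mathrm E[(\widehat m_j-m_j)^4]\le9s^4$ and, since $n\ge2$, $\mathrm E[(\widehat\sigma_{wv}^2/n)^2]\le12s^4$. Each summand therefore has variance at most an absolute constant times $g_{wv}^2s^2+s^4$. Each is correlated with at most two others. Since $s^2/M\le s_*^2$ and $s^4/M=s_*^4$,
$$\operatorname{Var}(\widehat H)\le C_1(Hs_*^2+s_*^4)$$
for an absolute constant $C_1\ge1$.

Let $C_2:=2C_1/\alpha$. Since $(H/2+C_2s_*^2)^2\ge C_2(Hs_*^2+s_*^4)$, Chebyshev's inequality gives $H\le2(\widehat H+C_2s_*^2)$ with probability at least $1-\alpha/2$. Also, $\operatorname{Var}(\widehat\tau_0)\le4\sigma^2/N$. Thus, the interval
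$$\left[\widehat\tau_0\pm\left(\sigma\sqrt{8/(\alpha N)}+2c\sqrt{2(\widehat H+C_2s_*^2)_+}\right)\right]$$
covers the identified set with probability at least $1-\alpha$.

By the variance bound, $\mathrm E[(\widehat H+C_2s_*^2)_+]$ is at most a constant times $H+s_*^2$. On $\mathcal F$, $H\le L^2/K^2$. Jensen's inequality then bounds the expected length by a constant times $L/K+s_*$.

*Part (iii).* If $m_0$ is nondecreasing in $w$, each local extremum is attained at a known end of its neighborhood. Hence, $\Theta(\theta)=[a_L'\theta,a_U'\theta]$ for fixed $a_L,a_U\in\mathcal A$. The interval
$$[a_L'y-z_{1-\alpha/2}\,\rho,\ a_U'y+z_{1-\alpha/2}\,\rho]$$
covers this set with probability at least $1-\alpha$. Its expected length on $\mathcal F$ is at most $2cL/K+2(1+z_{1-\alpha/2})\rho$. ∎

**Proof of Proposition 9.** For (i), use the mixture in the proof of Proposition 1 with $x=\Delta$. For every choice of signs, the local range of $m_0$ at $c=1$ is $[-\Delta,\Delta]$ in every cell. It contains $m_1=\Delta$, so $1$-mean dependence of $Y(0)$ holds for the placebo outcome. The test therefore rejects with probability at most $\alpha$ under the mixture, and at most $\alpha+\psi(\Delta)$ under $P_\Delta$.

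The $t$-statistic for $c=0$ is normal with mean $\Delta\sqrt N/(\sqrt2\,\sigma)$ and variance one. Since $\psi(\Delta)\to0$ when $\Delta/s_*\to0$, the remaining claims in (i) follow.

For (ii), the maximum of two independent $N(0,s^2)$ variables has mean $s/\sqrt\pi$. The lower plug-in bound thus has mean at most $\Delta-s/\sqrt\pi<-0.06\,s$, and the upper plug-in bound has mean at least $s/\sqrt\pi$. By (2) and the Efron–Stein inequality, each has variance at most $\rho^2\le16s^2/M$. Chebyshev's inequality shows that zero lies between them except with probability $O(1/M)$. ∎
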